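# Coordinatewise Convergence of Mean-Field Gaussian Variational Inference with Subpolynomial Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that all coordinates of the optimal mean-field Gaussian approximation can be computed at once from a number of gradient evaluations that grows more slowly than any power of the dimension. For a $d$-dimensional strongly log-concave and log-smooth target with condition number $\kappa$, our algorithm uses $\mathrm{poly}(\kappa)\,\epsilon^{-2}(d/\epsilon)^{o(1)}$ gradients. It returns every variational mean and standard deviation to within $\epsilon$ standard deviations. Previous guarantees for this class of targets require at least order $d$ gradients for the same conclusion. More precisely, the output is distributed as the exact optimum plus isotropic Gaussian noise, up to a small total variation error. No sparsity or higher-order smoothness is assumed. We also prove that standard black-box variational inference needs $\Omega(d^{1/4})$ iterations for this task, and that the exponent of $\epsilon$ is optimal.

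## 1 Introduction

Variational inference (VI; Blei et al., 2017) replaces an intractable distribution by the closest member of a tractable family. Black-box VI (BBVI; Ranganath et al., 2014; Kucukelbir et al., 2017) searches for this member by stochastic gradient descent (SGD). In large models, the usual family is that of Gaussians with diagonal covariance, the "mean-field" Gaussian family. The result is then read one coordinate at a time, as a mean and a standard deviation for each model parameter. The hope is that the number of gradient evaluations needed to get these numbers right barely depends on how many parameters there are.

Formally, let the target be $\mu$-strongly log-concave and $L$-log-smooth on $\mathbb R^d$, with $\kappa\triangleq L/\mu$. Kim et al. (2025) proved that mean-field BBVI reaches a squared parameter error $\varepsilon$ in $\mathrm O(\kappa^2(\log d)\,V_*/\varepsilon)$ iterations, to leading order. The explicit dimension dependence is logarithmic, but $V_*$ includes the total variance of the optimum and is at least $d/L$. A logarithmic budget therefore controls the error only *on average over the coordinates*. It leaves open that a parameter of interest is wrong by order $\sqrt d$ standard deviations. To rule this out, the bound requires order $d\log d$ iterations.

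In this work, we remove the polynomial dimension dependence from the coordinatewise guarantee (Section 3). We construct an algorithm whose output is the optimal parameter plus independent Gaussian noise of standard deviation $\epsilon/\sqrt L$ in each coordinate, up to total variation distance $\delta$. It uses
$$
\kappa^{\mathrm O(1)}\,\epsilon^{-2}\exp\!\big(\mathrm O(\sqrt{\log N}\,\log\log N)\big),\qquad N=16d\kappa/(\epsilon\delta),
$$
gradient evaluations. This gives simultaneous guarantees for all coordinates and all low-dimensional marginals. It also gives nearly exact draws from the optimal approximation. Standard BBVI does not attain this guarantee: it needs $\Omega(d^{1/4})$ iterations even when $\kappa\le2$ (Proposition 3).

The proof rests on one observation (Section 4). The variational objective already perturbs its argument by Gaussian noise. If the error of an iterate is *exactly* isotropic Gaussian, it can be counted as part of this perturbation, and then it causes no bias. Our main technical result (Proposition 2) is a gradient step that keeps the error Gaussian while increasing its variance by a factor arbitrarily close to one. It builds on ideas from the recent subpolynomial sampler of OpenAI (2026).

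## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $|\cdot|_\infty$ for the maximum norm, and $\|X\|\triangleq(\mathbb E|X|^2)^{1/2}$. The coordinatewise product is $\circ$. Total variation and Wasserstein-2 distance are $\mathrm{TV}$ and $\mathrm W_2$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.1 Problem Setup

The target is $\pi\propto\mathrm e^{-\ell}$ on $\mathbb R^d$. A *query* is one evaluation of $\nabla\ell$.

**Assumption 1.** The function $\ell$ is twice continuously differentiable and $\mu\mathrm I\preceq\nabla^2\ell\preceq L\mathrm I$, where $\mu,L>0$ are known. A point $m_0$ with $|\nabla\ell(m_0)|^2\le Ld$ is given.

From any starting point $z$, gradient descent finds such an $m_0$ with $\mathrm O(\kappa\log(2+|\nabla\ell(z)|^2/(Ld)))$ queries.

### 2.2 Variational Family

We seek
$$
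q_*=\mathcal N(m_*,\mathrm{diag}(\sigma_*^2))=\operatorname*{arg\,min}_{q=\mathcal N(m,\mathrm{diag}(\sigma^2))}\mathrm{D_{KL}}(q,\pi).
$$
The objective is $\mu$-strongly convex in $(m,\sigma)$ (Domke, 2020). Its minimizer is characterized by
$$
\mathbb E_{q_*}\nabla\ell=0,\qquad \sigma_{*,i}^2\,\mathbb E_{q_*}\partial_{ii}\ell=1\quad(1\le i\le d).\tag{1}
$$
In particular, $1/L\le\sigma_{*,i}^2\le1/\mu$. We set aside part of this variance by using the parametrization
$$
\lambda=(m,c),\qquad \sigma_i^2=c_i^2+1/(2L),\qquad q_\lambda=\mathcal N(m,\mathrm{diag}(\sigma^2)).
$$
Let $\lambda_*$ be the parameter of $q_*$ with $c>0$, and let $F(\lambda)\triangleq\mathrm{D_{KL}}(q_\lambda,\pi)$.

### 2.3 Algorithm Setup

By *standard BBVI* we mean the proximal SGD analyzed by Kim et al. (2025). With $u_t\sim\mathcal N(0,\mathrm I)$ and $z_t=m_t+\sigma_t\circ u_t$, it iterates
$$
m_{t+1}=m_t-\gamma_t\nabla\ell(z_t),\qquad \sigma_{t+1}=p_{\gamma_t}\big(\sigma_t-\gamma_t\,u_t\circ\nabla\ell(z_t)\big),\tag{2}
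$$
where $p_\gamma(x)=(x+\sqrt{x^2+4\gamma})/2$ acts coordinatewise.

Our algorithm instead maintains a noisy observation of *exact* gradient descent,
$$
\lambda_{t+1}=\lambda_t-\gamma\nabla F(\lambda_t),\qquad\lambda_0=(m_0,\mathbf 1/\sqrt{2L}).\tag{3}
$$
The iterates in Eq. (3) are deterministic and are never computed.

**Proposition 1.** *Suppose Assumption 1 holds with $L=1$, and let $\mathcal K\triangleq\mathbb R^d\times[\sqrt{1/2},\sqrt{\kappa-1/2}]^d$. Then $\kappa^{-1}\mathrm I\preceq\nabla^2F\preceq2\mathrm I$ on $\mathcal K$. For $0<\gamma\le1/2$, the iterates in Eq. (3) stay in $\mathcal K$ and satisfy $|\lambda_t-\lambda_*|\le3\kappa^{3/2}\sqrt d\,(1-\gamma/\kappa)^t$.*

*Proof.* See Appendix B.1. ∎

## 3 Main Results

### 3.1 General Result

**Theorem 1.** *Suppose Assumption 1 holds. Let $\epsilon,\delta\in(0,1/2]$ and $N=16d\kappa/(\epsilon\delta)$. There is a randomized algorithm that, on every run, makes at most*
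$$
\kappa^{C}\,\epsilon^{-2}\exp\!\big(C\sqrt{\log N}\,\log\log N\big)\tag{4}
$$
*queries and returns $\widehat\lambda\in\mathbb R^{2d}$ with*
$$
\mathrm{TV}\Big(\mathrm{Law}(\widehat\lambda),\ \mathcal N\big(\lambda_*,(\epsilon^2/L)\,\mathrm I_{2d}\big)\Big)\le\delta .
$$

*Proof.* See Appendix B.2. ∎

For fixed $\kappa$, $\epsilon$ and $\delta$, Eq. (4) is $d^{o(1)}$. The same is true for $\delta=1/\mathrm{poly}(d)$. Between queries, the algorithm only draws Gaussian vectors, forms linear combinations, and applies explicit scalar functions coordinatewise. The constants are large, however, and we make no claim of practicality.

### 3.2 Consequences for Coordinates, Marginals, and Draws

Theorem 1 identifies the law of the error. It therefore controls the error in every fixed direction, and in all coordinates at once.

**Corollary 1.** *Under the conditions of Theorem 1, each of the following can be done within a budget of the form of Eq. (4).*

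1. *Return $\widehat q=\mathcal N(\widehat m,\mathrm{diag}(\widehat\sigma^2))$ such that, with probability at least $1-\delta$,*
$$
|\widehat m_i-m_{*,i}|\le\epsilon\sigma_{*,i}\quad\text{and}\quad|\widehat\sigma_i-\sigma_{*,i}|\le\epsilon\sigma_{*,i}\qquad\text{for all }i.\tag{5}
$$
*On this event, the marginals on every set $S$ of coordinates satisfy $\mathrm{D_{KL}}(\widehat q_S,q_{*,S})\le2|S|\epsilon^2$.*
2. *Return a point of $\mathbb R^d$ whose law is within total variation distance $\delta$ of $q_*$. Here one may take $\epsilon=1/2$.*

*Proof.* See Appendix B.2. ∎

## 4 Analysis of the Gaussian Gradient Step

### 4.1 Overview

The gradient estimate in Eq. (2) is unbiased at the current iterate, but the iterate is itself noisy. Suppose $\partial_1\ell(z)$ contains the 1-Lipschitz term $\sqrt{d+|z|^2}$. Independent errors of size $s$ in the coordinates of $m$ shift its expectation by order $s^2\sqrt d$. Small errors in many coordinates thus become a large bias in one coordinate.

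To describe the remedy, let $\Phi:\mathbb R^D\to\mathbb R^D$ be a 1-Lipschitz gradient field, and write
$$
\Phi_v(x)\triangleq\mathbb E\,\Phi(x+\sqrt v\,z),\qquad z\sim\mathcal N(0,\mathrm I).
$$
If $Y\sim\mathcal N(x,s^2\mathrm I)$ with $s<1$, then $\mathbb E\,\Phi_{1-s^2}(Y)=\Phi_1(x)$ exactly. Isotropic Gaussian error can therefore be absorbed by smoothing less. The difficulty is that the error is no longer Gaussian after a step. Restoring Gaussianity also consumes information about $x$, and a constant-factor loss at each of $\log d$ steps would cost a power of $d$.

The following conventions hold in the rest of the paper. The parameter $Q\ge D$ exceeds a sufficiently large absolute constant, and
$$
n\triangleq\lceil(\log Q)^2\rceil,\qquad\mathcal E\triangleq\exp(\sqrt{\log Q}\,\log\log Q),\qquad A\triangleq\mathcal E^{-3}.
$$
A quantity is *negligible* if it is at most $\mathrm e^{-n/C}$. It remains negligible after multiplication by $Q^C$.

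### 4.2 Upper Bound on the Cost of a Step

We first show that weakly nested Gaussian expectations can be evaluated with Gaussian error.

**Definition 1 (Circuit).** A circuit is a finite sequence of vectors $y_j\in\mathbb R^D$, called *nodes*, each with a *scale* $h_j>0$. An *expression* is a formal sum $g=p+\sum_jb_jy_j$ with a known vector $p$ and known scalars $b_j$. Its *mass* is $[g]\triangleq\sum_j|b_j|h_j$. A node of scale $h$ is one of the following.

- It equals $\Phi_{h^2}(g)$ for an expression $g$ in earlier nodes. Its *weight* is $[g]/h$.
- It is a *source*: an unknown vector $x$ for which independent draws from $\mathcal N(x,h^2\mathrm I)$ are available. Its weight is zero.

**Lemma 1 (Noisy Evaluation).** *Consider a circuit with at most $n^6$ nodes, all of weight at most $A$ and scale at least $2^{-n^2}$. For any expression $g$ and $r>0$, one can sample within total variation distance $[g]/(rQ)$ of $\mathcal N(g,r^2\mathrm I)$. This uses at most $\mathcal E^C(1+[g]^2/r^2)$ evaluations of $\Phi$ and source draws. Evaluations with error at most $2^{-2n^2}$ suffice.*

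*Proof.* See Appendix B.3.1. ∎

Lemma 1 cannot simply be iterated along Eq. (3), since each output needs many draws of its input. The next result avoids this loss.

**Proposition 2 (Gaussian Gradient Step).** *There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1/8$ and $1/Q\le s\le\alpha^8\mathcal E^{-C_0}$. There is a procedure, not depending on $x$, that transforms a single draw*
$$
Y\sim\mathcal N(x,s^2\mathrm I)\qquad\text{into}\qquad Y'\sim\mathcal N\big(x-\Phi_1(x),\,(1+8\alpha)s^2\mathrm I\big)
$$
*up to total variation distance $\mathcal E^C/(\alpha s^2Q)$, whenever $0\preceq\nabla\Phi_1(x)\preceq\mathrm I$. It uses at most $\mathcal E^C/(\alpha s^2)$ evaluations of $\Phi$, each accurate to $2^{-2n^2}$.*

*Proof Sketch.* Split $Y$ into a main observation $\bar Y=x+\bar sG$, with $\bar s\approx s$, and many much noisier independent observations of $x$. The latter serve as a source. With $H=\nabla\Phi_1(x)$,
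$$
\bar Y-\Phi_{1-\bar s^2}(\bar Y)=x-\Phi_1(x)+\bar s(\mathrm I-H)G-(\text{nonlinear terms in }G).
$$
The left side can be evaluated without the source. The nonlinear terms form an expression of small mass, so few source draws suffice to cancel them. What remains is Gaussian with covariance $\bar s^2(\mathrm I-H)^2\preceq\bar s^2\mathrm I$. We make it isotropic by adding Gaussian noise with the complementary covariance. This noise is generated by simulating the rotations $\mathrm e^{\mathrm itH}$, at a cost that does not grow as $s$ decreases. The full proof is in Appendix B.3.2. ∎

It remains to express Eq. (3) in this form. This takes some work, because the scale parameter multiplies the noise.

**Lemma 2 (Embedding).** *Suppose Assumption 1 holds with $L=1$, and $4d,\kappa\le Q$. There are explicit numbers $\tau,\gamma\in[(\kappa n)^{-C},1/2]$, an explicit map $X:\mathbb R^{4d}\to\mathbb R^d$, and, for each "anchor" $\bar z\in\mathbb R^d$, a 1-Lipschitz gradient field $\Phi$ on $\mathbb R^{4d}$. The field can be evaluated to accuracy $2^{-2n^2}$ with $C\kappa n^2$ queries. For $\lambda\in\mathcal K$, let $x_\lambda\triangleq(\lambda/\tau,0,0)$ and $P\sim\mathcal N(x_\lambda,\mathrm I)$. Then:*

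1. *The law of $X(P)$ is within negligible total variation distance of $q_\lambda$.*
2. *Except with negligible probability, the field anchored at $X(P)$ satisfies $0\preceq\nabla\Phi_1(x_\lambda)\preceq\mathrm I$, and $x_\lambda-\Phi_1(x_\lambda)$ is within negligible distance of $x_{\lambda-\gamma\nabla F(\lambda)}$.*

*Proof.* See Appendix B.3.3. ∎

### 4.3 Unimprovability

The bias described in Section 4.1 does occur for standard BBVI.

**Proposition 3.** *There are absolute constants $\bar\gamma,c_0>0$ with the following property. For $1\le T\le c_0d^{1/4}$, there is a target satisfying Assumption 1 with $\mu=2/3$, $L=4/3$ and $m_0=\mathbf 1$ on which Eq. (2), started from $\sigma_0=\mathbf 1$, has*
$$
\mathbb E|m_T-m_*|_\infty\ge1/4
$$
*for every deterministic sequence of step sizes in $(0,\bar\gamma]$.*

*Proof.* See Appendix B.3.4. ∎

For comparison, Corollary 1 also bounds the expected maximum error. It suffices to take $\delta$ polynomially small and project $\widehat m$ onto a cube of polynomial size around $m_0$ that contains $m_*$. The exponent of $\epsilon$ in that corollary is optimal.

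**Proposition 4.** *Let $\epsilon$ be sufficiently small and $d\ge\epsilon^{-2}$. Any algorithm that achieves Eq. (5) with probability $2/3$ on all centered Gaussian targets with $\mu=2/3$ and $L=4/3$ needs $\Omega(\epsilon^{-2})$ queries.*

*Proof.* See Appendix B.3.5. ∎

**Remark 1.** These results do not show that the subpolynomial factor in Eq. (4) is necessary. We have also not optimized the exponent of $\kappa$, so the improvement over earlier bounds concerns $d\ge\kappa^C$.

## 5 Discussion

### 5.1 Related Works

Convergence of BBVI on strongly log-concave and log-smooth targets was established by Domke et al. (2023) and Kim et al. (2023). Kim et al. (2025) sharpened the mean-field case. For full-rank Gaussians, see Lambert et al. (2022), Diao et al. (2023), and the $\mathrm O(d\kappa/\varepsilon)$ leading term that Kim et al. (2026) obtain using Hessians. Park et al. (2026) study acceleration and prove a $\kappa^{1-o(1)}$ query lower bound for that family. These upper bounds control a global error, and their cost is at least linear in $d$ when used to control one coordinate. Giordano et al. (2024) obtain milder dimension dependence for a fixed-sample objective under structural assumptions.

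The analogous question for Langevin sampling is known as delocalization of bias (Chen et al., 2024; Lacker and Zhou, 2025). Delocalization holds under conditions such as sparse interactions and fails in general. Proposition 3 is a counterpart of this failure for BBVI.

The closest work in technique is that of OpenAI (2026), which samples from $\pi$ with $d^{o(1)}$ queries when $\kappa\le2$. Guo et al. (2026) extend it to general condition numbers and beyond log-concavity, and Chen et al. (2026) develop a related Gaussian-cloud method. The plan behind Lemma 1 appears in OpenAI (2026): produce a mean with Gaussian error through a stationary skew flow, discretize the flow by Picard iteration, and evaluate the nested means recursively. Skew flows and collocation were used earlier by Ma et al. (2015) and Lee et al. (2018). We give a self-contained version for Gaussian convolutions, with unknown centers and an explicit rate.

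These samplers do not apply to $q_*$, whose log-density is defined only implicitly by Eq. (1). They also link their steps through a Markov chain that targets $\pi$. Here, Proposition 2 and Lemma 2 take the place of that chain.

Proposition 2 can also be read as a reduction between Gaussian location models. Lou et al. (2025) give such reductions for known scalar link functions. Splitting a Gaussian observation is a standard device (Leiner et al., 2021), and our arcsine expansion follows van Apeldoorn et al. (2020).

### 5.2 Conclusions

For well-conditioned log-concave targets, $d^{o(1)}$ gradient evaluations suffice to determine every mean and standard deviation of the mean-field Gaussian approximation. Standard BBVI needs polynomially many, because noise in its iterates turns into bias.

Three questions remain. The first is whether a polylogarithmic number of queries suffices. The second is whether a low-order version of Proposition 2 yields a practical bias correction. The third is whether draws from the optimal full-rank Gaussian can be obtained at a similar cost. Our embedding uses the diagonal structure and does not cover that case.

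## A Auxiliary Lemmas

We use four standard facts.

**Splitting.** Suppose $\sum_is_i^{-2}\le s^{-2}$. A draw $Y\sim\mathcal N(x,s^2\mathrm I)$ can be turned into independent draws $Y_i\sim\mathcal N(x,s_i^2\mathrm I)$ without knowing $x$. First add noise so that equality holds. Then set $Y_i=Y+Z_i-s^2\sum_js_j^{-2}Z_j$, with independent $Z_i\sim\mathcal N(0,s_i^2\mathrm I)$.

**Total variation.** After convolution with $\mathcal N(0,r^2\mathrm I)$, two laws are within total variation distance $\mathrm W_2/(2r)$. The total variation errors of successive randomized steps add, and each may be averaged over the ideal law of its input.

**Discretization.** Let $t_0,\dots,t_n$ be the Chebyshev points of an interval $I$, including its endpoints. Their Lebesgue constant is at most $1+\frac2\pi\log(n+1)\le n$ (Trefethen, 2013, Theorem 15.2). Suppose a linear functional on polynomials of degree at most $n$ is bounded by $M\sup_I|p|$. Lagrange interpolation then writes it as $\sum_ib_ip(t_i)$ with $\sum_i|b_i|\le nM$. We call this sum its *discretization*. We also use Markov's inequality, $\sup_I|p'|\le2(\deg p)^2|I|^{-1}\sup_I|p|$, which extends by duality to Hilbert-valued polynomials.

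**Gaussian calculus** (Nourdin and Peccati, 2012, Chapter 2). Let $\nabla^*V\triangleq\langle z,V\rangle-\operatorname{div}V$ be the adjoint of $\nabla$ under the standard Gaussian. Then
$$
\|\nabla^*V\|^2\le\|V\|^2+\|\nabla V\|^2,\qquad\partial_l\nabla^*V=\nabla^*\partial_lV+V_l.\tag{6}
$$
On Hermite polynomials of degree $k$, the operator $\nabla^*\nabla$ acts as multiplication by $k$. The operator $f\mapsto\mathbb E_zf(\rho\,\cdot+\sqrt{1-\rho^2}z)$ acts on them as multiplication by $\rho^k$.

**Lemma A.1.** *Fix $x$ and $0<s\le1/4$, and let $u,w$ be independent standard Gaussian vectors. The following hold up to errors that are negligible in $\|\cdot\|$. The coefficients do not depend on $x$ or $\Phi$, and $\rho_i\in[0,1]$, $|\theta_i|\le1/2$, $|t_i|\le\sqrt s$.*

1. *$\nabla\Phi_1(x)w\approx\sum_ib_i\Phi_{1-\theta_i^2}(x+\theta_iw)$, with $n+1$ terms and $\sum|b_i|\le2n^3$.*
2. *$\int_0^1\nabla\Phi_{2-\rho^2}(x+\rho u)w\,\mathrm d\rho\approx\sum_ib_i\Phi_{2-\rho_i^2-\theta_i^2}(x+\rho_iu+\theta_iw)$, with $(n+1)^2$ terms and $\sum|b_i|\le2n^4$.*
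3. *$\Phi_{1-s^2}(x+su)-\Phi_1(x)-s\nabla\Phi_1(x)u\approx\sum_ib_i\Phi_{1-t_i^2}(x+t_iu)$, with $n+1$ terms and $\sum|b_i|\le n^5s$.*

*Proof.* Expand $\Phi(x+\sqrt v\,\cdot)$ in Hermite polynomials. Since $\Phi$ is 1-Lipschitz, each nonconstant component has norm at most $\sqrt{vD}$. For $\rho^2+\theta^2<v$, this gives
$$
\Phi_{v-\rho^2-\theta^2}(x+\rho u+\theta w)=\sum_{k\ge0}W_k(\rho,\theta),\qquad\|W_k(\rho,\theta)\|\le\Big(\frac{\rho^2+\theta^2}{v}\Big)^{k/2}\sqrt{vD}\quad(k\ge1).
$$
Here $W_k$ is $\nabla^k\Phi_v(x)/k!$ contracted with the $k$th Wick power of $\rho u+\theta w$. It is therefore a homogeneous polynomial of degree $k$ in $(\rho,\theta)$.

The three left sides are obtained from this series by the following functionals:

- $p'(0)$ on $[-\frac12,\frac12]$;
- $\int_0^1\partial_\theta p(\rho,0)\,\mathrm d\rho$ on $[0,1]\times[-\frac12,\frac12]$;
- $p(s)-p(0)-sp'(0)$ on $[-\sqrt s,\sqrt s]$.

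Discretize them, one variable at a time in the second case. Markov's inequality gives the coefficient bounds; it is applied twice in the third case. The discretizations are exact on the terms $k\le n$. On all three domains, $(\rho^2+\theta^2)/v\le5/8$. A term $k>n$ thus contributes an error of at most $k^C(5/8)^{k/2}\sqrt{2D}$, and the sum of these errors is negligible. ∎

**Lemma A.2.** *Let $a\le n^{-7}$, and let $\dot z_t=V(z_t)$ on $\mathbb R^{2D}$ for $t\in[0,a]$. Suppose every $z_t$ is standard Gaussian and*
$$
\|\mathrm d^kz_t/\mathrm dt^k\|\le\sqrt{2D}\,(8k)^{2k}\qquad(k\ge1).\tag{7}
$$
*Let $\widetilde V$ be $n^5$-Lipschitz, with $\|\widetilde V(z_0)-V(z_0)\|$ negligible. Let $t_i$ be the Chebyshev points of $[0,a]$, and let $(c_{ij})_j$ discretize $\int_0^{t_i}$, so that $\sum_j|c_{ij}|\le na$. Define*
$$
z_i^{(0)}=z_0,\qquad z_i^{(l+1)}=z_0+\sum_jc_{ij}\widetilde V(z_j^{(l)}).
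$$
*Then $\|z_i^{(n)}-z_{t_i}\|$ is negligible. Moreover, there is a random polynomial $p$ of degree at most $n$ such that $\sup_t\|\dot z_t-p(t)\|$ is negligible.*

*Proof.* The Taylor polynomial of $\dot z_t$ has remainder at most $a^{n+1}\sqrt{2D}(8n+16)^{2n+4}$, which is negligible. Hence the exact values $z_{t_i}$ satisfy the iteration's fixed-point equations with $V$ in place of $\widetilde V$, up to negligible error. Each $z_{t_j}$ is standard Gaussian, so the same holds with $\widetilde V$. The iteration contracts $\max_i\|\cdot\|$ by the factor $n^6a\le1/2$, and the initial error is at most $2\sqrt{2D}$. ∎

**Lemma A.3.** *Fix $x$, and define*
$$
\xi(u)\triangleq\Phi_1(x+u)-\Phi_2(x),\qquad K(u)\triangleq\int_0^1\nabla\Phi_{2-\rho^2}(x+\rho u)\,\mathrm d\rho.
$$
*The flow $\dot u=-K(u)w$, $\dot w=\xi(u)$ preserves the standard Gaussian on $\mathbb R^{2D}$. Started from this law, $z_t=(u_t,w_t)$ satisfies Eq. (7).*

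*Proof.* Write $\xi=\sum_{k\ge1}\xi_k$ in Hermite components. Then $K=\sum_k\int_0^1\rho^{k-1}\mathrm d\rho\,\nabla\xi_k=\sum_k\nabla\xi_k/k$. Applying $\nabla^*$ to the rows of $K$ therefore gives $\xi$. The matrix $K$ is symmetric because $\Phi$ is a gradient. For the vector field $V=(-Kw,\xi)$, we obtain
$$
\nabla^*V=-\langle w,\xi\rangle+\langle w,\xi\rangle=0.
$$
Since $V$ is smooth with linear growth, its flow is global and preserves the Gaussian.

The same identities show that the generator $\mathcal Lf=\langle V,\nabla f\rangle$ can be written as
$$
\mathcal Lf=-\nabla^*(\Omega\nabla f),\qquad\Omega=\begin{pmatrix}0&-K\\K&0\end{pmatrix}.
$$
For a bounded vector-valued function $f$, Bessel's inequality for Hermite polynomials gives the pointwise bound $|\nabla^if_v|\le\sqrt{i!}\,v^{-i/2}\sup|f|$. Apply it to $f=(\nabla\Phi)y$ for a fixed vector $y$, where $\nabla\Phi$ exists almost everywhere. As $2-\rho^2\ge1$, we get $|\nabla^i(Ky)|\le\sqrt{i!}\,|y|$. The same bound follows for $\Omega$.

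Fix $k$ and set $M=4k$. Define $\|f\|_{(j)}\triangleq\max_{0\le i\le j}M^{-i}\|\nabla^if\|$. For $j\le2k$, we have
$$
\|\nabla f\|_{(j)}\le M\|f\|_{(j+1)},\qquad\|\Omega U\|_{(j)}\le2\|U\|_{(j)},\qquad\|\nabla^*U\|_{(j)}\le2M\|U\|_{(j+1)}.
$$
The first inequality is immediate. The second follows from Leibniz's rule and $\sum_i\binom ji\sqrt{i!}\,M^{-i}\le\sum_i(j/M)^i\le2$. The third follows from Eq. (6), which gives
$$
\|\nabla^i\nabla^*U\|\le\|\nabla^iU\|+\|\nabla^{i+1}U\|+i\|\nabla^{i-1}U\|.
$$
Thus $\|\mathcal Lf\|_{(j)}\le4M^2\|f\|_{(j+2)}$ for $j\le2k-2$, and $\|\mathcal L^kf\|\le(8k)^{2k}\|f\|_{(2k)}$. Each of the $2D$ coordinate functions has $\|f\|_{(2k)}=1$. Eq. (7) now follows by stationarity. ∎

**Lemma A.4.** *Let $s>0$ and $0<\omega\le a\le n^{-7}$. Given vectors $X,X',w$, one can define at most $n^5$ new nodes and a linear combination $\Gamma$ of them with the following properties. All coefficients are independent of $X,X',w$.*

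1. *Every new node has scale in $[s\sqrt3/2,s\sqrt2]$. Its argument is $(1-\rho)X+\rho X'+\theta sw$, for some $\rho\in[0,1]$ and $|\theta|\le1/2$, plus a combination of earlier new nodes with absolute coefficient sum at most $n^6a$.*
2. *The nodes appearing in $\Gamma$ have scale $s$, and their absolute coefficient sum is at most $n^3\omega/a$.*
3. *Suppose $X$ is fixed and $X'=X+su$, where $u,w$ are independent standard Gaussian vectors. Then there is a standard Gaussian vector $w'$, determined by $X,u,w$, such that*
$$
s^{-1}\big\|\Phi_{s^2}(X')+(s/\omega)w+\Gamma-\Phi_{2s^2}(X)-(s/\omega)w'\big\|\quad\text{is negligible.}
$$

*Proof.* Replacing $\Phi$ by $\Phi(s\,\cdot)/s$, we may assume $s=1$. Start the flow of Lemma A.3, with $x=X$, from $(u,w)=(X'-X,w)$. Define $\widetilde V$ by keeping $\xi$ and replacing $K(u)w$ with the sum in Lemma A.1(2). This map is $n^5$-Lipschitz. Run the iteration of Lemma A.2.

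Let $(b_i)$ discretize the functional $p\mapsto\omega^{-1}\int_0^\omega p-p(0)$ on $[0,a]$. Markov's inequality gives $\sum|b_i|\le n^3\omega/a$, and $\sum b_i=0$. Set
$$
\Gamma\triangleq\sum_ib_i\Phi_1(X+u_i^{(n)})=\sum_ib_i\,\xi(u_i^{(n)}).
$$
The new nodes are the $\mathrm O(n^4)$ smoothed values that occur in this construction. In each argument, their absolute coefficient sum is at most $na(2n^4+1)\le n^6a$. This proves (1) and (2).

For (3), apply both conclusions of Lemma A.2, noting that $\dot w_t=\xi(u_t)$ and that $\xi$ is 1-Lipschitz. Up to negligible error,
$$
\Gamma=\omega^{-1}\int_0^\omega\xi(u_t)\,\mathrm dt-\xi(u)=\frac{w_\omega-w}{\omega}-\Phi_1(X')+\Phi_2(X).
$$
Take $w'=w_\omega$. ∎

## B Proofs

### B.1 Proofs of Results in Section 2

**Proof of Proposition 1.** Up to a constant,
$$
F(\lambda)=\mathbb E\,\ell(m+c\circ u+z/\sqrt2)+\sum_i\eta(c_i),\qquad\eta(c)\triangleq-\tfrac12\log(c^2+\tfrac12),
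$$
where $u,z$ are independent standard Gaussian vectors. Since $\mathbb E|m'+c'\circ u|^2=|m'|^2+|c'|^2$, the Hessian of the first term has spectrum in $[1/\kappa,1]$. Also, $\eta''\in[0,1]$ when $c^2\ge1/2$. This proves the Hessian bounds.

By Stein's identity, the update of $c_i$ is
$$
c_i\mapsto c_i-\gamma c_i\big(H_i-(c_i^2+\tfrac12)^{-1}\big),\qquad H_i=\mathbb E_{q_\lambda}\partial_{ii}\ell\in[1/\kappa,1].
$$
For each fixed value of $H_i$, this map is nondecreasing on $[\sqrt{1/2},\sqrt{\kappa-1/2}]$ and moves neither endpoint outward. Hence the gradient step maps $\mathcal K$ into itself. On this convex set it is a $(1-\gamma/\kappa)$-contraction. Its fixed point satisfies Eq. (1), so it equals $\lambda_*$.

Finally, Eq. (1) and smoothness give $|\nabla\ell(m_*)|\le\sqrt{\kappa d}$. Therefore $|m_0-m_*|\le\kappa(\sqrt d+\sqrt{\kappa d})$. The initial error in $c$ is at most $\sqrt{\kappa d}$. ∎

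### B.2 Proofs of Results in Section 3

**Proof of Theorem 1.** Rescale so that $L=1$. Let $Q=N^{C_1}$, where the absolute constant $C_1$ is chosen last. Take $\tau,\gamma$ from Lemma 2, and set
$$
T=\lceil\kappa n/\gamma\rceil,\qquad\alpha=1/T,\qquad s_t=\mathrm e^{5\alpha t-6}\min\{\epsilon,\alpha^8\mathcal E^{-C_0}\}.
$$
Then $T\le(\kappa n)^C$, and $s_0\ge1/Q$ when $C_1$ is large.

Draw $Y_0\sim\mathcal N(x_{\lambda_0},s_0^2\mathrm I)$, which is possible because $\lambda_0$ is known. For $t=0,\dots,T-1$, do the following.

1. Split $Y_t$ into independent observations $P$ and $Y$ with variances $1$ and $(1+\alpha)s_t^2$. This is allowed because $s_t^2\le\alpha/(1+\alpha)$.
2. Form the field $\Phi$ of Lemma 2, anchored at $X(P)$.
3. Apply Proposition 2 to $Y$. Add Gaussian noise to raise the variance to $s_{t+1}^2$, and call the result $Y_{t+1}$. This is possible because $(1+\alpha)(1+8\alpha)\le\mathrm e^{10\alpha}$.

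Suppose $Y_t\sim\mathcal N(x_{\lambda_t},s_t^2\mathrm I)$, with $\lambda_t$ from Eq. (3). Proposition 1 gives $\lambda_t\in\mathcal K$. Condition on a value of $P$ for which Lemma 2(2) holds. This does not change the law of $Y$, so Proposition 2 applies. Hence $Y_{t+1}$ is within total variation distance $\mathcal E^C/(\alpha s_0^2Q)$ of $\mathcal N(x_{\lambda_{t+1}},s_{t+1}^2\mathrm I)$, where we have absorbed negligible terms.

By Proposition 1, $|\lambda_T-\lambda_*|$ is negligible. Adding the errors of the $T$ steps gives
$$
\mathrm{TV}\big(\mathrm{Law}(Y_T),\mathcal N(x_{\lambda_*},s_T^2\mathrm I)\big)\le\kappa^C\mathcal E^C\epsilon^{-2}/Q\le\delta/2\tag{8}
$$
for large $C_1$, since $\mathcal E=Q^{o(1)}$. Multiply the first $2d$ coordinates of $Y_T$ by $\tau$, and add noise to raise their variance to $\epsilon^2$. The result is $\widehat\lambda$.

The number of queries is at most $T\cdot C\kappa n^2\cdot\mathcal E^C/(\alpha s_0^2)\le\kappa^C\mathcal E^C\epsilon^{-2}$. This has the form of Eq. (4). ∎

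**Proof of Corollary 1.** For (1), apply Theorem 1 with accuracy $\epsilon/\sqrt{2\log(8d/\delta)}$ and total variation error $\delta/2$. A union bound gives $|\widehat\lambda-\lambda_*|_\infty\le\epsilon/\sqrt L$ with probability at least $1-\delta$. The map $c_i\mapsto\sigma_i$ is 1-Lipschitz and $\sigma_{*,i}\ge1/\sqrt L$, which proves Eq. (5). With $r=\widehat\sigma_i/\sigma_{*,i}$, the divergence in coordinate $i$ is at most $\epsilon^2/2+(r^2-1)/2-\log r\le2\epsilon^2$.

For (2), raise the variance of $Y_T$ to $1$ and apply $X$. The claim follows from Eq. (8) and Lemma 2(1). ∎

### B.3 Proofs of Results in Section 4

#### B.3.1 Proof of Lemma 1

**Parameters.** Set
$$
j_0=\lceil\sqrt{\log Q}/\log\log Q\rceil,\qquad i_0=\lceil\log_2n\rceil+1,\qquad k_0=j_0i_0=\mathrm O(\sqrt{\log Q}),
$$
$$
A_k=4^kA,\qquad\zeta_i=2^{-2^i},\qquad\omega_{k,i}=A_k\zeta_i/n^{10}.
$$
For large $Q$, we have $3A_{k_0}\le\mathcal E^{-2}\le1/n$ and $\mathcal E^{-j_0}\le1/Q$.

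We define two mutually recursive procedures. At depth $k$, the circuit will have weights at most $A_k$ and at most $(k+1)n^6\le n^7$ nodes. Every call uses fresh randomness and fresh source draws. Nodes created by a call are discarded when it returns.

**The procedure $\mathsf{Expr}(g,r;k,j,i)$** targets $\mathcal N(g,r^2\mathrm I)$. Replace each node of $g$ by the average of $\lceil2[g]^2/(r\omega_{k,i})^2\rceil$ runs of $\mathsf{Node}(\cdot\,;k,j,i)$, defined next. If these runs were exact, the resulting variance would be a known number at most $r^2$. Add Gaussian noise to make up the difference. If each run has $\mathrm W_2$ error at most $\Delta$ times the scale of its node, then the output has $\mathrm W_2$ error at most $\Delta[g]$.

**The procedure $\mathsf{Node}(y;k,j,i)$** targets $\mathcal N(y,2h^2\omega^{-2}\mathrm I)$, where $h$ is the scale of $y$ and $\omega=\omega_{k,i}$. If $y$ is a source, it adds noise to one draw and is exact. Otherwise, write $y=\Phi_{h^2}(g)$.

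*Base case: $j=0$ or $i=i_0$.* Evaluate all nodes in order, using $\Phi$ in place of each smoothed field and one draw in place of each source. Then add the required noise. The largest ratio $\Delta$ of a node's $\|\cdot\|$ error to its scale satisfies $\Delta\le1+\sqrt D+A_k\Delta$, where the term $1$ covers inexact evaluation. Hence $\Delta\le4\sqrt D$.

*Recursive case.* Let $s_l=2^{-l/2}h$ and $a=A_k/n^6$.

1. Obtain $X_1$ from $\mathsf{Expr}(g,s_1;k+1,j-1,0)$. Let $X_0$ stand for the expression $g$.
2. Draw standard Gaussian vectors $u_2,\dots,u_n$ and $w_0,\dots,w_n$. Set $X_l=X_{l-1}+s_lu_l$ for $l\ge2$.
3. For $l=1,\dots,n$, apply Lemma A.4 to $(X_{l-1},X_l,w_l)$ with parameters $(s_l,\omega,a)$. Append the new nodes to the circuit, and let $\Gamma$ be the sum of the $n$ resulting combinations.
4. Return
$$
\Phi(X_n)+\omega^{-1}\Big(s_nw_0+\sum_{l=1}^ns_lw_l\Big)+\mathsf{Expr}(\Gamma,h/\omega;k+1,j,i+1).
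$$

**The invariants.** Step 3 adds at most $n^6$ nodes. For $l=1$, their scales lie in $[h/2,h]$ and their arguments have mass at most $[g]+n^6ah\le2A_kh$. Their weights are thus at most $4A_k=A_{k+1}$. For $l\ge2$, the vector $X_{l-1}$ is known, and the weights are at most $2n^6a\le A_{k+1}$. Lemma A.4(2) also gives
$$
[\Gamma]\le3hn^3\omega/a\le h\zeta_i/2.\tag{9}
$$
Along any chain of calls, either $j$ decreases, or $j$ stays fixed and $i$ increases. The depth is therefore at most $k_0$.

All scales that occur are at least $2^{-n^2-nk_0}$. Evaluation errors of size $2^{-2n^2}$ are negligible relative to them.

**Cost.** Step 1 uses at most $n^{20}$ runs per node. By Eq. (9) and $\omega_{k+1,i+1}=4\zeta_i\omega$, step 4 uses at most one run per node. Each call of $\mathsf{Node}$ thus makes at most $n^{28}$ further calls, and costs at most $n^7$ itself. Its total cost is $n^{\mathrm O(k_0)}\le\mathcal E^C$.

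**Error.** Let $\Delta(j,i)$ be the supremum of the $\mathrm W_2$ error of $\mathsf{Node}$ divided by $h$. The supremum is over all depths and circuits that can occur, with arbitrary known vectors. We make two replacements in the recursive case.

First, condition on steps 1–3 and replace the last call of $\mathsf{Expr}$ by its target. By Eq. (9), this costs at most $h\zeta_i\Delta(j,i+1)/2$.

With the other Gaussian draws fixed, the output is now a 2-Lipschitz function of $X_1$. To see this, shift $X_1$ by a vector $v$. This shifts every $X_l$, $l\ge1$, by $v$. By Lemma A.4(1) and $n^6a\le1/2$, every new node moves by at most $2|v|$. Hence $\Gamma$ moves by at most $2n^4(\omega/a)|v|=2\zeta_i|v|\le|v|$.

Second, replace $X_1$ by an exact draw $g+s_1u_1$. This costs at most $2A_kh\Delta(j-1,0)$.

Now $|\Phi(X_n)-\Phi_{s_n^2}(X_n)|\le s_n\sqrt D$, which is negligible relative to $h$. Apply Lemma A.4(3) to each increment, conditionally on the earlier ones. Since $2s_l^2=s_{l-1}^2$, the identities telescope. Up to a negligible multiple of $h$, the output equals
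$$
\Phi_{h^2}(g)+\omega^{-1}\Big(s_nw_0+\sum_{l=1}^ns_lw_l'\Big)+(h/\omega)w,
$$
where $w$ is an independent standard Gaussian vector. Each $w_l'$ is standard Gaussian conditionally on the earlier increments, so the $w_l'$ are independent. As $s_n^2+\sum_ls_l^2=h^2$, the displayed vector has exactly the target law. Therefore
$$
\Delta(j,i)\le2A_{k_0}\Delta(j-1,0)+\tfrac12\zeta_i\Delta(j,i+1)+\text{negligible}.
$$

Iterate this over $i$, using $\zeta_i\le1/2$, $\zeta_{i_0-1}\le2^{-n}$ and $\Delta(j,i_0)\le4\sqrt D$. The result is
$$
\Delta(j,0)\le\mathcal E^{-2}\Delta(j-1,0)+\text{negligible}.
$$
It follows that $\Delta(j_0,0)\le4\sqrt D\,Q^{-2}+\text{negligible}\le1/Q$.

Finally, run $\mathsf{Expr}(g,r/\sqrt2;0,j_0,0)$ and add $\mathcal N(0,r^2\mathrm I/2)$. The total variation error is at most $[g]/(rQ)$. The cost bound follows from $\omega_{0,0}^{-1}\le\mathcal E^C$. ∎

#### B.3.2 Proof of Proposition 2

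Set $\bar s^2=s^2/(1-\alpha)$ and $S=A\sqrt s/4$. Split $Y$ into $\bar Y=x+\bar sG$, with $G$ standard Gaussian, and
$$
\lfloor\alpha S^2/s^2\rfloor=\lfloor\alpha A^2/(16s)\rfloor\tag{10}
$$
further independent draws from $\mathcal N(x,S^2\mathrm I)$. We use the latter as a source of scale $S$, and check at the end that there are enough of them. Write $H=\nabla\Phi_1(x)$ and $M=(\mathrm I-H)/(1+\alpha)$.

**Step 1: The main term.** Apply Lemma 1 to the single node $\Phi_{1-\bar s^2}(\bar Y)$ with $r=\bar s\sqrt\alpha$. Call the result $Z_1$. This costs at most $\mathcal E^C/(\alpha s^2)$ evaluations and no source draws.

**Step 2: The nonlinear terms.** Apply Lemma A.1(3) with $\bar s$ and $G=(\bar Y-x)/\bar s$. It gives an expression
$$
g=\sum_ib_i\Phi_{1-t_i^2}\big((1-t_i/\bar s)x+(t_i/\bar s)\bar Y\big)
$$
that differs negligibly from $\Phi_{1-\bar s^2}(\bar Y)-\Phi_1(x)-\bar sHG$. The source has coefficient at most $2/\sqrt s$ in absolute value, so all weights are at most $A$. Also, $[g]\le n^5\bar s$.

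Apply Lemma 1 to $g$ with $r=\bar s\sqrt\alpha$, and call the result $Z_2$. This costs at most $\mathcal E^C/\alpha$. Conditionally on $G$, the added noise turns the negligible approximation error into a total variation error with negligible mean. Up to this and the errors from Lemma 1,
$$
\bar Y-Z_1+Z_2\sim\mathcal N\Big(x-\Phi_1(x),\ \bar s^2\big((1+\alpha)^2M^2+2\alpha\mathrm I\big)\Big).\tag{11}
$$

**Step 3: The complementary noise.** We generate an independent vector $Z_3\sim\mathcal N(0,(1+\alpha)\mathrm I-M^2)$.

The functions $1-\sqrt{1-y^2}$ and $\frac2\pi\arcsin y$ have nonnegative Taylor coefficients that sum to one. Composing them gives
$$
\sqrt{1-y^2}=1-\sum_{k\ge1}e_k\sin^k(\pi y/2)\quad(|y|\le1),\qquad e_k\ge0,\quad\sum_ke_k=1.
$$
For $|y|\le1/(1+\alpha)$, we have $|\sin(\pi y/2)|\le\cos\alpha\le\mathrm e^{-\alpha^2/2}$. Truncate the series at $J=\lceil n/\alpha^2\rceil$ and expand the sines into exponentials. Since $0\preceq H\preceq\mathrm I$, we obtain
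$$
(\mathrm I-M^2)^{1/2}\approx\sum_{|j|\le J}\beta_j\mathrm e^{\mathrm it_jH},\qquad\sum_j|\beta_j|\le2,\quad|t_j|\le2J,\tag{12}
$$
with negligible error in operator norm. The numbers $\beta_j\in\mathbb C$ and $t_j\in\mathbb R$ are known.

Identify $\mathbb C^D$ with $\mathbb R^{2D}$ and draw a standard Gaussian vector $z$. It suffices to produce $\mathrm e^{\mathrm it_jH}z$ plus $\mathcal N(0,\alpha\mathrm I/4)$ noise for each $j$, with the noises independent of $z$ and of each other. Indeed, combine these vectors as in Eq. (12) and take the real part. The result is $(\mathrm I-M^2)^{1/2}\operatorname{Re}z$ plus isotropic noise of known variance at most $\alpha$, up to negligible error. Raising this variance to $\alpha$ gives $Z_3$.

Fix $j$, and let $a=A/n^6$. Divide the rotation $\mathrm e^{\mathrm it_jH}$ into $N_1=\lceil2J/a\rceil$ equal rotations. In the ideal process, each is followed by independent noise of variance $r^2=\alpha/(4N_1)$. Rotations preserve isotropic noise, so the final vector has the required joint law with $z$. Before each rotation, the current vector has law $\mathcal N(0,\vartheta^2\mathrm I)$ for a known $\vartheta\in[1,2]$.

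To implement one rotation, divide the current vector by $\vartheta$ and apply Lemma A.2 to $V(z)=\pm\mathrm iHz$. Eq. (7) holds because $H$ has operator norm at most one. Define $\widetilde V$ by applying Lemma A.1(1) to the real and imaginary parts.

After multiplying back by $\vartheta$, the real and imaginary parts of the endpoint are expressions of mass at most $4n^4a\le1$. Their circuit has $\mathrm O(n^3)$ nodes, with weights at most $2(S+n^4a)\le A$. Evaluate both expressions by Lemma 1 with noise $r$. Averaged over the ideal input, the total variation error is at most $2/(rQ)$ plus a negligible term.

There are $(2J+1)N_1$ such rotations, each costing at most $\mathcal E^C/r^2$. The total cost of Step 3 is at most $\mathcal E^C\alpha^{-7}$.

**Step 4: Conclusion.** By Eq. (11), the vector $\bar Y-Z_1+Z_2+\bar s(1+\alpha)Z_3$ is, in the ideal process, Gaussian with mean $x-\Phi_1(x)$ and covariance
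$$
\bar s^2\big((1+\alpha)^3+2\alpha\big)\mathrm I\preceq(1+8\alpha)s^2\mathrm I.
$$
Add isotropic noise to obtain equality.

Steps 2 and 3 use at most $\mathcal E^C\alpha^{-7}$ source draws, where $C$ does not depend on $C_0$. For large $C_0$, the condition $s\le\alpha^8\mathcal E^{-C_0}$ makes this smaller than Eq. (10). The total number of evaluations is at most $\mathcal E^C/(\alpha s^2)$. Each use of Lemma 1 has error at most its cost bound divided by $Q$, which gives the stated total error. ∎

#### B.3.3 Proof of Lemma 2

**The map $X$.** Let $R=n\sqrt\kappa$ and $\tau=1/(8R)$. Fix a smooth function $\chi$ that equals the identity on $[-R,R]$ and satisfies $|\chi|\le2R$, $|\chi'|\le1$ and $|\chi''|\le1$. For $p=(p_1,p_2,p_3,p_4)\in(\mathbb R^d)^4$, define coordinatewise
$$
X(p)\triangleq\tau p_1+\chi(\tau p_2)\circ\chi(p_3)+\nu(p_3)\circ\chi(p_4),\qquad\nu(t)\triangleq\big(\tfrac12-\tau^2-\tau^2\chi(t)^2\big)^{1/2}.
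$$
Each coordinate of $X$ depends on its own four variables. Since $\nu\ge1/2$, its first and second derivatives are bounded by $CR$.

Write $P=x_\lambda+(z_1,z_2,u,z_4)$, and put
$$
X^\circ\triangleq m+c\circ u+\big[\tau z_1+\tau\chi(u)\circ z_2+\nu(u)\circ z_4\big].
$$
Conditionally on $u$, the bracket has law $\mathcal N(0,\mathrm I/2)$. Hence $X^\circ\sim q_\lambda$. Except with negligible probability, all arguments of $\chi$ lie in $(-R,R)$, and then $X(P)=X^\circ$. This proves (1).

**Truncating the gradient.** The Hessian of $\ell(X(p))$ involves the coordinates of $\nabla\ell$, which are unbounded. We therefore set $\bar g=\nabla\ell(\bar z)$ and define
$$
\bar\ell(z)\triangleq\min_y\big\{\ell(y)+\langle\bar g,z-y\rangle+R|z-y|_1\big\}.
$$
The convex conjugate of $\bar\ell$ is $\ell^*$ plus the convex indicator of the box $\bar g+[-R,R]^d$. Thus $\nabla\bar\ell$ is 1-Lipschitz and takes values in this box. Moreover, $\bar\ell=\ell$ wherever $\nabla\ell$ lies in the box.

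If $y_*$ is the minimizer, then $\nabla\bar\ell(z)=\nabla\ell(y_*)$. By strong convexity, $|y_*-\bar z|\le\kappa R\sqrt d$ for every $z$. Proximal gradient descent with unit step size, started at $\bar z$, contracts toward $y_*$ by the factor $1-1/\kappa$. It therefore computes $\nabla\bar\ell(z)$ to accuracy $2^{-3n^2}$ with $C\kappa n^2$ queries.

**Deconvolving the entropy.** With $t_*=1/(4\tau^2)$, define
$$
\bar\eta(c)\triangleq\frac12\int_0^{t_*}\Big[(1-2t\tau^2)^{-1/2}\exp\Big(-\frac{tc^2}{1-2t\tau^2}\Big)-1\Big]\mathrm e^{-t/2}\frac{\mathrm dt}t.
$$
Direct differentiation gives $|\bar\eta''|\le6$. A Gaussian integral gives
$$
\mathbb E\,\bar\eta(c+\tau z)=\frac12\int_0^{t_*}(\mathrm e^{-tc^2}-1)\mathrm e^{-t/2}\frac{\mathrm dt}t.
$$
By Frullani's formula, the same integral over $(0,\infty)$ equals $\eta(c)$ up to a constant. The omitted tail has first and second derivatives bounded by $2\mathrm e^{-t_*/2}$, which is negligible.

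**The field.** Let
$$
\psi(p)\triangleq\bar\ell(X(p))-\langle\bar g,X(p)\rangle+\tau\langle\bar g,p_1\rangle+\sum_i\bar\eta(\tau p_{2,i}).
$$
Since $|\nabla\bar\ell-\bar g|_\infty\le R$ and $X$ acts coordinatewise, $\nabla\psi$ is $\Lambda$-Lipschitz with $\Lambda=CR^2$. Set $\gamma=\tau^2/(2\Lambda)$ and $\Phi=\nabla\varphi$, where
$$
\varphi(p)\triangleq\frac{\psi(p_1,p_2,p_3,p_4)+\psi(p_1,p_2,-p_3,-p_4)}{4\Lambda}+\frac{|p_3|^2+|p_4|^2}4.
$$
The field $\Phi$ is 1-Lipschitz. Evaluating it requires two evaluations of $\nabla\bar\ell$, which gives the stated cost and accuracy.

Let $\bar F(\lambda)\triangleq\mathbb E\,\psi(x_\lambda+z)$ for a standard Gaussian vector $z$, with the anchor held fixed. Because $\varphi$ is even in $(p_3,p_4)$,
$$
x_\lambda-\Phi_1(x_\lambda)=x_{\lambda-\gamma\nabla\bar F(\lambda)},\qquad\nabla\Phi_1(x_\lambda)=\begin{pmatrix}\gamma\nabla^2\bar F(\lambda)&0\\0&B\end{pmatrix}.\tag{13}
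$$
The quadratic term in $\varphi$ ensures that $B\succeq0$.

**Comparing $\bar F$ with $F$.** Under $q_\lambda$, each $\partial_i\ell$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$
q_\lambda\big(|\nabla\ell-\mathbb E_{q_\lambda}\nabla\ell|_\infty\ge R/2\big)\le2d\,\mathrm e^{-n^2/8}.\tag{14}
$$
By (1), the anchor therefore satisfies $|\bar g-\mathbb E_{q_\lambda}\nabla\ell|_\infty<R/2$ except with negligible probability. Fix such an anchor.

Remove the entropy terms and the common linear term $\langle\bar g,m\rangle$ from $\bar F$ and $F$. Up to constants, what remains are the expectations of
$$
\bar\ell(X)-\langle\bar g,X\rangle\qquad\text{and}\qquad\ell(X^\circ)-\langle\bar g,X^\circ\rangle,
$$
where $X$ and $X^\circ$ are coupled as above using fresh Gaussian vectors. By Eq. (14), outside an event of negligible probability, $X=X^\circ$ and $\nabla\ell(X^\circ)$ lies in the interior of the box. The two integrands then agree on a neighborhood of $\lambda$.

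Their first and second derivatives in $\lambda$ exist almost surely and have $\|\cdot\|$ norm at most $Q^C$. By Cauchy–Schwarz, $\nabla\bar F(\lambda)-\nabla F(\lambda)$ and $\nabla^2\bar F(\lambda)-\nabla^2F(\lambda)$ are negligible. Since $\nabla^2F(\lambda)\succeq\mathrm I/\kappa$, we have $\nabla^2\bar F(\lambda)\succeq0$. Eq. (13) and the Lipschitz bound on $\Phi$ now prove (2). ∎

#### B.3.4 Proof of Proposition 3

In this proof, $\theta=(m,\sigma)$. Let $\beta=b/T$ for a small absolute constant $b$, and take
$$
\ell(z)=\tfrac12|z|^2+\beta f(z),\qquad f(z)=z_1\big(\sqrt{d+|z|^2}-\sqrt{2d}\big).
$$
Direct differentiation shows that $\nabla f$ is 3-Lipschitz and
$$
|\partial_if|\le|z_i|+\mathbb 1_{i=1}(\sqrt d+|z|),\qquad\partial_1f=\sqrt{d+|z|^2}-\sqrt{2d}+\frac{z_1^2}{\sqrt{d+|z|^2}}.\tag{15}
$$
Assumption 1 thus holds with the stated constants when $b$ is small.

**The unperturbed run.** Let $\theta_t^\circ$ and $z_t^\circ$ denote the run with $\beta=0$ and the same noise. Its coordinates are independent and identically distributed. Consider one of them.

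The function $p_\gamma$ is convex and increasing, and $p_\gamma(1-\gamma)=1$. Jensen's inequality and induction give $\mathbb E\sigma_t^\circ\ge1$. It follows that
$$
\mathbb E(m_{t+1}^\circ)^2\ge(1-\gamma_t)^2\mathbb E(m_t^\circ)^2+\gamma_t^2.
$$
Minimizing over $\gamma_t$ and using induction again gives $\mathbb E(m_t^\circ)^2\ge1/(t+1)$.

Next, let $e_t=(m_t^\circ,\sigma_t^\circ-1)$ and $v=(1,u_t)$. Nonexpansiveness of $p_\gamma$ gives
$$
|e_{t+1}|\le|(1-\gamma_t)e_t-\gamma_t\zeta_t|,\qquad\zeta_t=(vv^\top-\mathrm I)e_t+(u_t,u_t^2-1).
$$
The vector $\zeta_t$ is conditionally centered. Hence
$$
\mathbb E|e_{t+1}|^4\le(1-\gamma_t)^4\mathbb E|e_t|^4+C\gamma_t^2(1+\mathbb E|e_t|^4).
$$
For small $\bar\gamma$, the fourth moments are therefore bounded by an absolute constant.

Returning to full vectors, for $t<T$ we have $\mathbb E|z_t^\circ|^2\ge d(1+1/T)$ and $\operatorname{Var}|z_t^\circ|^2\le Cd$. Eq. (15) then gives
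$$
\mathbb E\,\partial_1f(z_t^\circ)\ge\sqrt d/(4T)-C.
$$

**The perturbation.** By Eq. (15), the vector $(\nabla f,u\circ\nabla f)$, evaluated at $m+\sigma\circ u$, has second moment at most $C(d+|\theta|^2)$. Also, $\mathbb E(\mathrm I-\gamma vv^\top)^2\preceq(1-\gamma/2)^2\mathrm I$ for $\gamma\le1/4$. Thus $\Delta_t=\|\theta_t-\theta_t^\circ\|$ satisfies
$$
\Delta_{t+1}\le(1-\gamma_t/2)\Delta_t+C\gamma_t\beta(\sqrt d+\Delta_t).
$$
This gives $\Delta_t\le C\beta\sqrt d$, and so
$$
\mathbb E\,\partial_1f(z_t)\ge\sqrt d/(4T)-C-C\beta\sqrt d.\tag{16}
$$

By strong convexity, the optimum is within $C\beta\sqrt d$ of $(0,\mathbf 1)$. Jensen's inequality gives $\mathbb E_{\mathcal N(0,\mathrm I)}\partial_1f\le1$. Eq. (1) therefore implies $m_{*,1}\ge-\beta(1+C\beta\sqrt d)$. By symmetry, $m_{*,i}=0$ for $i\ge2$.

**Conclusion.** Let $\Pi=\prod_{t<T}(1-\gamma_t)$. Unrolling Eq. (2) gives
$$
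\mathbb Em_T=\Pi\mathbf 1-\beta\sum_{t<T}w_t\,\mathbb E\nabla f(z_t),\qquad w_t\ge0,\quad\sum_tw_t=1-\Pi.
$$
If $\Pi\ge1/2$, use $\mathbb E|\nabla f(z_t)|\le C\sqrt d$. The average of $\mathbb Em_{T,i}$ over $i\ge2$ is then at least $1/2-C\beta\ge1/4$.

If $\Pi<1/2$, Eq. (16) gives, for small $b$,
$$
m_{*,1}-\mathbb Em_{T,1}\ge\beta\Big(\frac{\sqrt d}{8T}-C-C\beta\sqrt d\Big)-\frac12\ge\frac{b\sqrt d}{16T^2}-1.
$$
This exceeds $1/4$ when $c_0$ is small. ∎

#### B.3.5 Proof of Proposition 4

Let $k=\lfloor(120\epsilon)^{-2}\rfloor$. Let $W$ be a symmetric $k\times k$ Gaussian matrix with independent centered entries, of variance $1$ above the diagonal and $2$ on it. Take $\ell(z)=\langle z,Hz\rangle/2$, where $H$ equals $\mathrm I+W/(10\sqrt k)$ on the first $k$ coordinates and the identity on the rest. For large $k$, the operator norm of $W$ is at most $3\sqrt k$ with probability at least $0.9$. The target is then admissible, and $\sigma_{*,i}^{-2}=H_{ii}$.

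Suppose an algorithm makes at most $k/2$ queries. Let $\Pi$ be the projection in $\mathbb R^k$ onto the orthogonal complement of their first $k$ coordinates. Conditionally on the transcript, $W$ is a known matrix plus $\Pi W'\Pi$, where $W'$ is an independent copy of $W$. This follows from rotation invariance, one query at a time (see Simchowitz et al., 2018).

Since $\operatorname{tr}\Pi\ge k/2$, some index $i$ has $\Pi_{ii}\ge1/2$. The entry $H_{ii}$ is then conditionally Gaussian with standard deviation at least $1/(15\sqrt k)$. Success on an admissible target requires $|\widehat\sigma_i^{-2}-H_{ii}|\le5\epsilon$, which has probability at most $60\epsilon\sqrt k\le1/2$. But the target is admissible and the algorithm succeeds with probability at least $0.9\cdot2/3>1/2$, a contradiction. ∎
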